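\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ud}{u_{\mathrm d}}

\begin{document}

\title{The Minimum Blocklength of Keyless and Short-Key Covert Communication Over AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covert communication over an additive white Gaussian noise (AWGN) channel needs no secret key if the adversary's noise variance is $\sigma^2>1$ times the receiver's and the block is long enough. We determine how long the block must be as the Kullback--Leibler (KL) covertness budget $\delta$ tends to zero, with $\sigma$ and the error probability fixed. With $\ln(1/\delta)+O(1)$ nats of key, $O(1/\delta)$ channel uses carry one bit. We prove that with at most $\kappa\ln(1/\delta)$ nats of key, for fixed $\kappa\in[0,1)$, the minimum blocklength is instead of order $\delta^{-1}\ln^2(1/\delta)$. For deterministic encoders with maximal error probability below $1/2$ and a freely chosen message size, we find the exact constant for every $\sigma>1$. At this blocklength the throughput jumps from zero to the full square-root-law value. Private randomness at the encoder does not remove the squared logarithm. For randomized encoders with a fixed number $M$ of messages and average error probability $\epsilon<1-1/M$, the constant is $[(1-\epsilon-1/M)(1-\kappa)/(\sigma^2-2)]^2$ when $\sigma\geq2$. For $1<\sigma<2$ we bound the randomized constant, within a factor of four in the keyless case, and show that random signs which the receiver never decodes yield a gain that is impossible for $\sigma\geq2$.
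\end{abstract}

\section{Introduction}

In covert communication, a transmitter must deliver a message while an adversary remains unable to tell whether anything was sent. The basic limit is the square-root law: $n$ channel uses carry on the order of $\sqrt n$ covert bits. It was proved for AWGN channels in \cite{BGT}, and its constant under a KL-divergence constraint was found in \cite{WWZ,Bloch}. A secret key is needed in general. It can be dispensed with when the adversary's channel is the noisier one, as shown for binary symmetric channels in \cite{CBJ} and for discrete memoryless channels (DMCs) in \cite{Bloch}.

Later work refined these limits. Second-order asymptotics for DMCs are given in \cite{TB,ZZL}. Key lengths for additive-noise channels are bounded in \cite{BLW}, and the average error criterion for AWGN channels is studied in \cite{BLB}. The exact second-order term for multiple-antenna AWGN channels with an unlimited key was recently obtained in \cite{LWZ}.

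Our starting point is the work of Yu, Ying, Wei and Zhang \cite{Yu}. For a fixed KL budget $\delta$ and a noise-variance ratio $\sigma^2$, they place the first-order throughput between $\mu\sigma^2\sqrt{n\delta}$ and $\sigma^2\sqrt{n\delta}$ nats, where $\mu\in(1/2,1)$ is a truncation parameter. When $\sigma^2>\mu^{-2}$, their codes use no key once $n$ is sufficiently large. They also observe that their expansions say nothing useful at short blocklengths, and they leave necessary key sizes open. This raises the question of where the keyless regime begins.

The explicit terms in \cite{Yu,LWZ} depend on $n$ and $\delta$ only through $n\delta$, which suggests that communication starts at $n\asymp1/\delta$. With enough key it does, so no converse that allows an unlimited key can say more. In the other direction, Bloch's keyless codes for DMCs \cite{Bloch} have divergence at most $O(\omega_n^2)+e^{-\Omega(\omega_n\sqrt n)}$ for a design parameter $\omega_n$. Balancing these terms points to $n\asymp\delta^{-1}\ln^2(1/\delta)$. We know of no earlier lower bound showing that any logarithmic factor is necessary.

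We prove that the whole factor $\ln^2(1/\delta)$ is necessary. In all three contributions below, $\delta\to0$ while $\sigma>1$, the error probability and $\kappa\in[0,1)$ are fixed, and the key has at most $\kappa\ln(1/\delta)$ nats.
\begin{enumerate}
\item \emph{Exact threshold for deterministic codes:} In the model of \cite{Yu}, with maximal error probability below $1/2$, the shortest code with at least two messages has blocklength $(\ud^2+o(1))\delta^{-1}\ln^2(1/\delta)$ for an explicit constant $\ud$. At any larger constant multiple of $\delta^{-1}\ln^2(1/\delta)$, the optimal throughput is already $(1+o(1))\sigma^2\sqrt{n\delta}$.

\item \emph{A converse for randomized encoders:} For a fixed number of messages, the same order is necessary and sufficient with any finite amount of private randomness and under the average error criterion. Here the receiver need not identify the transmitted vector, so the number of codewords is unconstrained. We obtain the exact constant for $\sigma\geq2$.

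\item \emph{A transition at $\sigma=2$:} The natural uses of private randomness are to pad the message with dummy bits and to stay silent at random. Together they attain the optimal constant if and only if $\sigma\geq2$. For $1<\sigma<2$ we construct strictly shorter codes.
\end{enumerate}
We do not determine the exact constant for randomized encoders when $1<\sigma<2$. Our results do not conflict with \cite{Yu}, where $\delta$ is fixed. They show how far its keyless statement can be made uniform in $\delta$. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Relation to earlier results, with $\ell=\ln(1/\delta)$.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXXX@{}}
\toprule
Reference & Setting & Key & Keyless blocklength\\
\midrule
\cite{Bloch} & DMC, vanishing $\delta$ & None if the receiver's channel is better & Upper bound of order $\ell^2/\delta$ implicit\\
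\cite{Yu} & AWGN, fixed $\delta$ & None if $\sigma^2>\mu^{-2}$ & Lower bound of order $1/\delta$ implicit\\
\cite{LWZ} & Multiple-antenna AWGN, fixed $\delta$ & Unlimited & Not studied\\
This work & AWGN, $\sigma>1$, $\delta\to0$ & At most $\kappa\ell$ nats, $\kappa<1$ & $\Theta(\ell^2/\delta)$; exact constant if the encoder is deterministic or $\sigma\geq2$\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:prelim} sets up the model and states the main theorems. Section~\ref{sec:analysis} develops the achievability and converse bounds. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Logarithms are natural, and divergences $\mathbb D(\cdot\|\cdot)$ are in nats (\cite{Yu} uses bits). We write $[M]=\{1,\dots,M\}$, $[y]^+=\max\{y,0\}$ and
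\[
\ell=\ln(1/\delta).
\]
Vectors are bold, $\bm x\cdot\bm y$ is the inner product, and $\|\cdot\|_F$ is the Frobenius norm. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $\bm G$ is a vector with this law. The scalar $\xi$ is standard normal, $\Phi$ is its distribution function, and $\bar\Phi=1-\Phi$. Asymptotic notation refers to $\delta\to0$.

\subsection{The Channel Model}
When Alice sends $\bm X\in\mathbb R^n$, the receiver Bob and the adversary Willie observe
\[
\bm Y=\bm X+\bm G_b,\qquad \bm Z=\bm X+\sigma\bm G_w,
\]
where $\bm G_b,\bm G_w\sim\gamma$ are independent of the input, the message and the key. The message is uniform on $[M]$. The key is uniform on $[K]$, independent of the message, and known only to Alice and Bob. The code is public. A silent Alice sends $\bm0$.

\subsection{Definitions of Codes}
\begin{Definition}
An encoder assigns a finitely supported distribution $P_{kw}$ on $\mathbb R^n$ to each key $k$ and message $w$, and Alice draws $\bm X\sim P_{kw}$. The supports may have any size, and there is no power constraint. A decoder assigns to each key $k$ a measurable partition $(\mathcal D_{kw})_{w\in[M]}$ of $\mathbb R^n$. The pair is $\delta$-covert if
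\[
\mathbb D\big(P_{\bm Z}\,\|\,\mathcal N(\bm0,\sigma^2\bm I_n)\big)\leq\delta,
\]
where $P_{\bm Z}$ is induced by the input law $P=\frac1{MK}\sum_{k,w}P_{kw}$.
\end{Definition}

\begin{Definition}
A \emph{deterministic code} is a $\delta$-covert pair in which each $P_{kw}$ is a point mass at a codeword $\bm x_{kw}$, and the error probability is at most $\epsilon$ for every $(k,w)$. A \emph{randomized code} is any $\delta$-covert pair whose error probability, averaged over $(k,w)$, is at most $\epsilon$.
\end{Definition}

Deterministic codes are exactly the $(M,K,n,\epsilon,\sigma,\delta)$ codes of \cite{Yu}. From now on we fix $\kappa\in[0,1)$ and require
\begin{equation}\label{eq:key}
K\leq\delta^{-\kappa},
\end{equation}
so that $\kappa=0$ is the keyless case. Subject to \eqref{eq:key}, we define three quantities.
\begin{itemize}
\item $M^*(n,\delta)$ is the supremum of the message sizes of deterministic codes of length $n$.
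\item $n_{\mathrm d}(\delta)$ is the least $n$ with $M^*(n,\delta)\geq2$.
\item $n_{\mathrm r}(\delta,M)$ is the least length of a randomized code with $M$ messages.
\end{itemize}

\subsection{Main Results and Outline of the Proof}
For $\sigma>1$ and $u\geq0$, let
\begin{equation}\label{eq:F}
F(u)=\max_{0\leq t\leq1}\big\{\kappa t+ut(\sigma^2-1-t)\big\}.
\end{equation}
For $u>0$ the maximum is attained at
\begin{equation}\label{eq:t}
t(u)=\min\Big\{1,\frac{\sigma^2-1+\kappa/u}{2}\Big\}.
\end{equation}
The function $F$ is convex and unbounded, and $F(0)=\kappa<1$. Hence there is a unique $\ud>0$ with $F(\ud)=1$. Moreover, $F<1$ to the left of $\ud$ and $F>1$ to its right. In particular,
\begin{equation}\label{eq:ud}
\ud=\frac{1-\kappa}{\sigma^2-2}\quad\text{if }\sigma^2\geq3,
\qquad
\ud=\frac4{(\sigma^2-1)^2}\quad\text{if }\kappa=0\text{ and }\sigma^2\leq3.
\end{equation}

\begin{Theorem}\label{thm:det}
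Fix $\sigma>1$, $\kappa\in[0,1)$ and $\epsilon\in(0,1/2)$. As $\delta\to0$,
\[
n_{\mathrm d}(\delta)=\big(\ud^2+o(1)\big)\frac{\ln^2(1/\delta)}{\delta}.
\]
Moreover, if $\delta\to0$ and $\sqrt{n\delta}/\ln(1/\delta)\to v\in(0,\infty)$, then
\[
\ln M^*(n,\delta)=
\begin{cases}
0\ \text{ eventually},& v<\ud,\\
(1+o(1))\,\sigma^2\sqrt{n\delta},& v>\ud.
\end{cases}
\]
\end{Theorem}

\begin{Theorem}\label{thm:rand}
Fix $\sigma>1$, $\kappa\in[0,1)$, $M\geq2$ and $\epsilon\in(0,1-1/M)$. Put $q=1-\epsilon-1/M$ and
\begin{equation}\label{eq:u0}
u_0=\begin{cases}
\dfrac{1-\kappa}{2(\sigma-1)^2},&1<\sigma<2,\\[8pt]
\dfrac{1-\kappa}{\sigma^2-2},&\sigma\geq2.
\end{cases}
\end{equation}
\begin{enumerate}
\item If $\sigma\geq2$, then $u_0=\ud$ and, as $\delta\to0$,
\[
n_{\mathrm r}(\delta,M)=(1+o(1))\Big(\frac{q(1-\kappa)}{\sigma^2-2}\Big)^2\,\frac{\ln^2(1/\delta)}{\delta}.
\]
\item If $1<\sigma<2$, there is a constant $u_1=u_1(\sigma,\kappa)\in(0,\ud)$ such that, as $\delta\to0$,
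\[
q^2u_0^2-o(1)\leq\frac{\delta\,n_{\mathrm r}(\delta,M)}{\ln^2(1/\delta)}\leq q^2u_1^2+o(1).
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}[The key restriction is sharp]
Let $\epsilon\in(0,1/2)$ and $a=\Phi^{-1}(1-\epsilon)$. Take $K=n$, and send one bit as $\pm a$ in the coordinate named by the key. The error probability is $\epsilon$. Willie's KL divergence is at most his $\chi^2$-divergence, which equals $(\cosh(a^2/\sigma^2)-1)/n$. Thus $n=K=O(1/\delta)$ suffices. A key of $\ell+O(1)$ nats removes the factor $\ell^2$, whereas a key of $0.99\,\ell$ nats does not.
\end{Remark}

\begin{Remark}[The smallest divergence at a given length]
Take $\kappa=0$ and $\delta=v^2\ln^2n/n$ in Theorem~\ref{thm:det}. It follows that the infimum of Willie's divergence over keyless deterministic codes of length $n$ with $M\geq2$ is $(\ud^2+o(1))\ln^2n/n$.
\end{Remark}

\emph{Achievability:} Sections~\ref{sec:rel}--\ref{sec:exist} analyze one random ensemble, with optional silence and optional random signs. The codebook has only polynomially many signatures in $n$, so they are all nearly orthogonal and no expurgation is needed.

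\emph{Converse:} Covertness limits the mean energy to about $2\sigma^2\sqrt{n\delta}$. Section~\ref{sec:conv} shows that covertness and reliability together also force the energy to be \emph{at least} of order $\ell$. The tool is the inner product of two samples from the posterior law of the input. Covertness makes it small at Willie except with probability $\delta^{1-o(1)}$. A change of measure carries this property over to Bob for all inputs of low energy, and these inputs then look like noise to him as well.

\subsection{Related Distributions}
For $b\geq0$ and a finitely supported law $P$ on $\mathbb R^n$, define
\[
e_b(\bm x,\bm g)=\exp\Big(b\,\bm x\cdot\bm g-\frac{b^2}2\|\bm x\|^2\Big),
\qquad
L^P_b(\bm g)=\sum_{\bm x}P(\bm x)\,e_b(\bm x,\bm g).
\]
If $\bm X\sim P$, then $L_b^P$ is the density of $b\bm X+\bm G$ with respect to $\gamma$. Put
\[
D_P(s)=\int L^P_{\sqrt s}\ln L^P_{\sqrt s}\,d\gamma .
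\]
The covertness constraint reads $D_P(\sigma^{-2})\leq\delta$.

Given the output $\sqrt s\bm X+\bm G$, draw $\bm X'$ from the posterior law of $\bm X$, conditionally independently of $\bm X$. The pair $(\bm X,\bm X')$ has law
\begin{equation}\label{eq:R}
R^P_s(\bm x,\bm x')=P(\bm x)P(\bm x')H^P_{\sqrt s}(\bm x,\bm x'),
\qquad
H^P_b(\bm x,\bm x')=\int\frac{e_b(\bm x,\bm g)\,e_b(\bm x',\bm g)}{L^P_b(\bm g)}\,\gamma(d\bm g).
\end{equation}
We call $T=\bm X\cdot\bm X'$ the \emph{overlap}.

We use two known facts. Since $D_P(s)=\frac s2\E\|\bm X\|^2-I(\bm X;\sqrt s\bm X+\bm G)$, the first is a restatement of the I-MMSE formula \cite{GSV} and the formula for its derivative \cite{PP}.

\begin{Lemma}[\cite{GSV,PP}]\label{lem:immse}
Let $P$ be finitely supported. Let $\hat{\bm X}_s$ and $\bm C_s$ be the conditional mean and covariance of $\bm X\sim P$ given $\sqrt s\bm X+\bm G$. For $s>0$,
\[
D_P'(s)=\tfrac12\E\|\hat{\bm X}_s\|^2=\tfrac12\E_{R^P_s}[T],
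\qquad
D_P''(s)=\tfrac12\E\|\bm C_s\|_F^2 .
\]
In particular, $D_P$ is nondecreasing and convex, with $D_P(0)=0$.
\end{Lemma}

The second is the power bound of \cite{WWZ} and \cite[Lemma 14]{Yu}. Its short proof is recalled in the Appendix.

\begin{Lemma}\label{lem:power}
If $D_P(\sigma^{-2})\leq\delta$, then $\E\|\bm X\|^2\leq\sigma^2(2\sqrt{n\delta}+4\delta)$.
\end{Lemma}

\section{Blocklength Analysis of Covert Communication With Short Keys}\label{sec:analysis}

\subsection{Random Coding, Decoding and Reliability Analysis}\label{sec:rel}
Fix an amplitude $A>0$. Let $V$ be either the constant $1$ or a uniform random sign. Define
\[
\lambda_b(z)=\E\,e^{bVz-b^2/2},\qquad
d=\E\ln\lambda_A(AV+\xi)>0,\qquad
\psi(t)=\ln\E\big[\lambda_{A/\sigma}(\xi)^{1+t}\big],
\]
where $V$ and $\xi$ are independent. Fix also $u,v>0$, $p\in(0,1]$ and $\zeta\in(0,d/2)$. Throughout Sections~\ref{sec:rel}--\ref{sec:exist}, we let $\delta\to0$ with $\sqrt{n\delta}/\ell\to v$, and we choose integers
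\begin{equation}\label{eq:param}
m=\Big\lfloor\frac{2\sigma^2u\ell}{A^2}\Big\rfloor,\qquad
K=\lfloor\delta^{-\kappa}\rfloor,\qquad
J\ \text{ with }\ \ln J=m(d-2\zeta)+O(1).
\end{equation}
Split the coordinates into $m$ blocks of length $n'=\lfloor n/m\rfloor$, and leave the remaining coordinates unused. Discarding them changes $n$ by a factor $1-o(1)$, so we assume $n=mn'$.

A \emph{signature} is a list $\bm h=(\bm h_1,\dots,\bm h_m)$ of unit vectors $\bm h_j\in\{\pm1/\sqrt{n'}\}^{n'}$. Draw $J$ signatures for each key, all independently and uniformly. To send the signature $\bm h$, Alice draws private independent copies $V_1,\dots,V_m$ of $V$ and transmits
\[
\bm X=A\,(V_1\bm h_1,\dots,V_m\bm h_m).
\]
Put
\[
L_{\bm h,b}(\bm g)=\prod_{j=1}^m\lambda_b(\bm h_j\cdot\bm g_j).
\]
With respect to $\gamma$, the vector $\bm Y$ then has density $L_{\bm h,A}$, and $\bm Z/\sigma$ has density $L_{\bm h,A/\sigma}$. Bob examines the $J$ signatures of his key. If exactly one satisfies $\ln L_{\bm h,A}(\bm Y)>m(d-\zeta)$, he outputs it. Otherwise he outputs $\varnothing$. He makes no attempt to recover the signs.

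\begin{Lemma}\label{lem:rel}
There is $\epsilon_\delta\to0$ such that, with probability $1-o(1)$, the codebook has the following property for every key. Each signature is decoded correctly with probability at least $1-\epsilon_\delta$, and silence is decoded as $\varnothing$ with probability at least $1-\epsilon_\delta$.
\end{Lemma}

\subsection{Resolvability Analysis}
Suppose that Alice sends a uniformly chosen signature of her key with probability $p$, and is silent otherwise. Let $D_{\mathcal C}$ be Willie's divergence for the random codebook $\mathcal C$.

\begin{Lemma}\label{lem:res}
For every fixed $t\in(0,1]$,
\[
\E D_{\mathcal C}\leq\Big(\frac{p^2u^2}{v^2}+o(1)\Big)\delta+\frac2t\,(KJ)^{-t}e^{m\psi(t)}.
\]
\end{Lemma}

The first term is the cost of the transmitted energy. The second is the cost of using a finite codebook, and it has the form of Hayashi's resolvability bound \cite{Hayashi}; see \cite{PTM} for the tightness of such bounds for random codes over DMCs. Mixing antipodal codewords with silence, so as to exploit an average error criterion, follows \cite{BLB}.

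\subsection{Existence of the Codebooks and Achievability Bound}\label{sec:exist}
Define
\[
F_{A,V}(u)=\max_{0\leq t\leq1}\Big\{\kappa t+\frac{2\sigma^2u}{A^2}\big(td-\psi(t)\big)\Big\}.
\]
If $V\equiv1$, then $d=A^2/2$ and $\psi(t)=t(1+t)A^2/(2\sigma^2)$, so $F_{A,V}=F$.

\begin{Theorem}\label{thm:ach}
Suppose that $F_{A,V}(u)>1$ and $v>pu$. For every sufficiently small fixed $\zeta>0$ and all sufficiently small $\delta$, some codebook has the property in Lemma~\ref{lem:rel} and satisfies $D_{\mathcal C}\leq\delta$.
\end{Theorem}

The random signs act as a prefix channel in the sense of \cite{CK}. For large $A$, each sign costs Bob almost $\ln2$ nats and saves almost the same amount in the resolvability bound. The net effect is decided by two exponentially small corrections, and it is favorable when $\sigma<2$.

\begin{Lemma}\label{lem:signs}
Let $1<\sigma<2$, and let $V$ be a uniform sign. There exist $A>0$ and $u_1\in(0,\ud)$, depending only on $\sigma$ and $\kappa$, such that $F_{A,V}(u_1)>1$.
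\end{Lemma}

\begin{Corollary}\label{cor:ach}
The upper bounds on $n_{\mathrm d}$ and $n_{\mathrm r}$ in Theorems~\ref{thm:det} and~\ref{thm:rand} hold. So does the lower bound on $\ln M^*$ for $v>\ud$.
\end{Corollary}

\subsection{Converse Bound}\label{sec:conv}
We first show that covertness forces a small overlap at a signal-to-noise ratio just below Willie's.

\begin{Lemma}\label{lem:willie}
Suppose that $\sigma>1$, $\ell>2\sigma^2$ and $D_P(\sigma^{-2})\leq\delta$. There is $s\in[\sigma^{-2}-2/\ell,\ \sigma^{-2}]$ such that, for all $\tau\in(0,1]$,
\[
R^P_s(|T|\geq\tau)\leq\frac{8\delta\ell^2}{\tau^2}.
\]
\end{Lemma}

The next lemma is the main step. It compares a pair of posterior samples at Willie with a pair at Bob. It does not depend on the dimension, and the two parties may use unrelated priors. This allows us to reveal the key and the message to Bob but not to Willie. Define
\[
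c(\beta)=\begin{cases}(1-\beta)^2,&1/2\leq\beta<1,\\ 1/2-\beta^2,&0<\beta\leq1/2.\end{cases}
\]
This function is continuous and positive, and \eqref{eq:u0} can be written as
\begin{equation}\label{eq:u0c}
u_0=\frac{1-\kappa}{2\sigma^2c(1/\sigma)}.
\end{equation}

\begin{Lemma}\label{lem:transfer}
Let $P$ and $\Lambda$ be finitely supported laws on $\mathbb R^n$, with $\Lambda$ supported in $\{\|\bm x\|^2\leq E\}$ for some $E>0$. For all $\beta,\eta\in(0,1)$ and every set $\mathcal A$ of pairs,
\begin{equation}\label{eq:transfer}
\sum_{(\bm x,\bm x')\in\mathcal A}\Lambda(\bm x)\Lambda(\bm x')H^P_\beta(\bm x,\bm x')
\geq\eta\,e^{-c(\beta)E-\sqrt{2E\ln(1/\eta)}}\,\big(R^\Lambda_1(\mathcal A)-3\eta\big).
\end{equation}
\end{Lemma}

\begin{Remark}
The proof restricts the correlation between input and output to its typical range. This device comes from the conditional second moment method, as used by Niles-Weed and Zadik \cite{NZ}. The exponent $\rho/(1+\rho)$ in their analysis is related to ours by $c(\beta)=\max_{0\leq\rho\leq1}\{\rho/(1+\rho)-\beta^2\rho\}$. They assume a tail bound on the overlap of two samples from the prior. Here we are given only a KL divergence, which is why we work with samples from the posterior.
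\end{Remark}

\begin{Theorem}\label{thm:convr}
Under the assumptions of Theorem~\ref{thm:rand}, every sequence of randomized codes with $\delta\to0$ and $K\leq\delta^{-\kappa}$ satisfies
\[
\sqrt{n\delta}\geq(qu_0-o(1))\,\ell .
\]
\end{Theorem}

For deterministic codes, we show that the message size is bounded from below as well as from above. The lower bound holds at every blocklength.

\begin{Theorem}\label{thm:convd}
Under the assumptions of Theorem~\ref{thm:det}, every sequence of deterministic codes with $\delta\to0$, $M\geq2$, $K\leq\delta^{-\kappa}$ and arbitrary blocklengths satisfies
\[
(\sigma^2\ud-o(1))\,\ell\leq\ln M\leq(1+o(1))\,\sigma^2\sqrt{n\delta}.
\]
\end{Theorem}

The two inequalities in Theorem~\ref{thm:convd} are compatible only if $\sqrt{n\delta}\geq(\ud-o(1))\ell$. Hence Theorem~\ref{thm:convd} and Corollary~\ref{cor:ach} give Theorem~\ref{thm:det}. Likewise, Theorem~\ref{thm:convr}, Corollary~\ref{cor:ach} and \eqref{eq:ud} give Theorem~\ref{thm:rand}.

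\section{Numerical Results and Discussion}\label{sec:num}
Table~\ref{tab:const} lists the keyless constants. They are limits as $\delta\to0$ and should not be read as guarantees at a particular $\delta$.

\begin{table}[h]
\centering
\caption{Coefficients of $\delta^{-1}\ln^2(1/\delta)$ for $\kappa=0$.}
\label{tab:const}
\begin{tabular}{@{}lccccc@{}}
\toprule
$\sigma^2$ & $1.5$ & $2$ & $3$ & $4$ & $10$\\
\midrule
$\ud^2$ (deterministic, exact) & $256$ & $16$ & $1$ & $1/4$ & $1/64$\\
$u_0^2$ (randomized converse, divided by $q^2$) & $98.0$ & $8.49$ & $0.871$ & $1/4$ & $1/64$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Noise Variance}
For $\kappa=0$, both coefficients grow like $(\sigma-1)^{-4}$ as $\sigma\downarrow1$. A small noise advantage therefore permits keyless operation only with very long blocks. The ratio $\ud/u_0$ equals $8/(\sigma+1)^2$ for $\sigma^2\leq3$, and $1+(2-\sigma)^2/(\sigma^2-2)$ for $3\leq\sigma^2\leq4$. It is always below $2$, so the keyless bounds of Theorem~\ref{thm:rand} differ by a factor less than $4$. For $\sigma^2\geq3$ they differ by less than $15\%$.

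\subsection{Key Length}
For $\sigma\geq2$, a key of $\kappa\ell$ nats multiplies the minimum blocklength by $(1-\kappa)^2$ in both models. At fixed $\delta$, the key has no effect on the first-order throughput when $\sigma>1$, as follows from \cite{Yu} by taking $\mu$ close to one. Its value in this regime lies in shortening the block.

\section{Conclusion}\label{sec:concl}
For fixed $\sigma>1$ and $\kappa<1$, covert communication with at most $\kappa\ln(1/\delta)$ nats of key begins at a blocklength of order $\delta^{-1}\ln^2(1/\delta)$. We found the exact constant for deterministic encoders, and for randomized encoders with a fixed message size when $\sigma\geq2$. For $1<\sigma<2$, undecoded randomness strictly improves on padding and silence. The best constant in that range remains open.

\appendix

\subsection{Proof of Lemma~\ref{lem:power}}
\begin{proof}
Let $y=\E\|\bm X\|^2/(n\sigma^2)$. A Gaussian law maximizes differential entropy for a given second moment, so
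\[
\delta\geq D_P(\sigma^{-2})\geq\frac n2\big(y-\ln(1+y)\big)=\frac n2\int_0^y\frac{z\,dz}{1+z}\geq\frac{ny^2}{4(1+y)}.
\]
Thus $y^2\leq(4\delta/n)(1+y)$, which gives $y\leq\sqrt{4\delta/n}+4\delta/n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rel}}
\begin{proof}
For independent signatures $\bm h$ and $\bm h'$, Hoeffding's inequality gives
\[
\mathbb P\big(|\bm h_j\cdot\bm h_j'|>1/m\big)\leq2e^{-n'/(2m^2)}.
\]
Here $n'/m^2=\Theta(1/(\delta\ell))$, whereas $m$ and $\ln(KJ)$ are $O(\ell)$. By a union bound, with probability $1-o(1)$ we have $|\bm h_j\cdot\bm h_j'|\leq1/m$ for all $j$ and all pairs of signatures with different indices. Fix such a codebook, and write $\bm Y=\bm X+\bm G$.

If $\bm h$ is sent, the variables $\bm h_j\cdot\bm Y_j$ are independent copies of $AV+\xi$. By the weak law of large numbers, $\ln L_{\bm h,A}(\bm Y)>m(d-\zeta)$ with probability $1-o(1)$. This probability does not depend on $\bm h$.

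Now let $\bm h'$ be a signature that is not sent. Whether Alice sends another signature or is silent, $|\bm h_j'\cdot\bm X_j|\leq A/m$ for every $j$. The function $\ln\lambda_A$ is $A$-Lipschitz, so
\[
L_{\bm h',A}(\bm Y)\leq e^{A^2}L_{\bm h',A}(\bm G).
\]
Since $\E L_{\bm h',A}(\bm G)=1$, Markov's inequality and a union bound show that some unsent signature of the key passes the test with probability at most $Je^{A^2-m(d-\zeta)}=O(e^{-m\zeta})=o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:res}}
\begin{proof}
Write $N=KJ$ and $L_{\bm h}=L_{\bm h,A/\sigma}$. Let $L_{\mathcal C}$ be the average of $L_{\bm h}$ over the $N$ signatures. We identify laws with their densities with respect to $\gamma$, so that $D_{\mathcal C}=\mathbb D(1-p+pL_{\mathcal C}\|1)$.

\emph{(1) The ensemble average.} For a uniform signature, the entries of $\bm X/\sigma$ are independent and uniform on $\{\pm\alpha\}$, where $\alpha^2=A^2/(\sigma^2n')$. Hence
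\[
\bar L(\bm g):=\E L_{\mathcal C}(\bm g)=\prod_{i=1}^ne^{-\alpha^2/2}\cosh(\alpha g_i).
\]
Let $U=\bar L-1$. By \eqref{eq:param}, $n\alpha^4=m^2A^4/(\sigma^4n)=(4u^2/v^2+o(1))\delta$. Therefore
\begin{equation}\label{eq:U2}
\int U^2d\gamma=\cosh(\alpha^2)^n-1=\Big(\frac{2u^2}{v^2}+o(1)\Big)\delta .
\end{equation}
Nelson's hypercontractive inequality \cite{Nelson} states that $\|\mathsf Tf\|_{L^3(\gamma)}\leq\|f\|_{L^2(\gamma)}$, where $\mathsf Tf(\bm g)=\E f((\bm g+\bm G)/\sqrt2)$. We have $U=\mathsf T\tilde U$, where $\tilde U$ is defined like $U$ with $\sqrt2\alpha$ in place of $\alpha$. Thus
\begin{equation}\label{eq:U3}
\int|U|^3d\gamma\leq\big(\cosh(2\alpha^2)^n-1\big)^{3/2}=O(\delta^{3/2}).
\end{equation}

\emph{(2) Splitting the divergence.} The mean of $1-p+pL_{\mathcal C}$ is $1+pU$. Using this and then the joint convexity of divergence,
\begin{align}
\E D_{\mathcal C}&=\mathbb D(1+pU\|1)+\E\,\mathbb D(1-p+pL_{\mathcal C}\,\|\,1-p+p\bar L)\nonumber\\
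&\leq\mathbb D(1+pU\|1)+\E\,\mathbb D(L_{\mathcal C}\|\bar L).\label{eq:split}
\end{align}
For $y\geq-1$ we have $(1+y)\ln(1+y)-y\leq y^2/2+|y|^3/2$. Indeed, the left side is at most $y^2/2$ for $y\geq0$, and it equals $\sum_{j\geq2}|y|^j/(j(j-1))$ for $y\leq0$. Since $\int U\,d\gamma=0$, equations \eqref{eq:U2} and \eqref{eq:U3} give
\begin{equation}\label{eq:nominal}
\mathbb D(1+pU\|1)\leq\Big(\frac{p^2u^2}{v^2}+o(1)\Big)\delta .
\end{equation}

\emph{(3) The finite codebook.} Condition on one signature $\bm h$ and apply Jensen's inequality to the other $N-1$. By symmetry,
\[
\E\,\mathbb D(L_{\mathcal C}\|\bar L)\leq\E\int L_{\bm h}\ln\Big(1+\frac{L_{\bm h}}{N\bar L}\Big)d\gamma .
\]
For $y\geq0$, by considering $\bar L\geq1/2$ and $\bar L<1/2$ separately,
\[
\ln\Big(1+\frac y{\bar L}\Big)\leq\ln(1+2y)+\Big[\ln\frac1{2\bar L}\Big]^+\leq\frac2t\,y^t+\Big[\ln\frac1{2\bar L}\Big]^+ .
\]
The last step uses $\ln(1+z)\leq z^t/t$. We also have $\int L_{\bm h}^{1+t}d\gamma=e^{m\psi(t)}$, $\E L_{\bm h}=\bar L$, and
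\[
\bar L\Big[\ln\frac1{2\bar L}\Big]^+\leq\mathbf 1\{\bar L<1/2\}\leq8|U|^3 .
\]
Consequently,
\[
\E\,\mathbb D(L_{\mathcal C}\|\bar L)\leq\frac2tN^{-t}e^{m\psi(t)}+O(\delta^{3/2}).
\]
Substituting this bound and \eqref{eq:nominal} into \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ach}}
\begin{proof}
Let $t$ attain the maximum defining $F_{A,V}(u)$. Then $t>0$, because the objective vanishes at $t=0$. By \eqref{eq:param},
\[
-\frac1\ell\ln\Big((KJ)^{-t}e^{m\psi(t)}\Big)\longrightarrow F_{A,V}(u)-\frac{4\sigma^2ut\zeta}{A^2}.
\]
The limit exceeds $1$ for small $\zeta$, so the last term in Lemma~\ref{lem:res} is $o(\delta)$. Markov's inequality now gives
\[
\mathbb P(D_{\mathcal C}\leq\delta)\geq1-\frac{p^2u^2}{v^2}-o(1),
\]
which is bounded away from zero. The event in Lemma~\ref{lem:rel} has probability $1-o(1)$, so the two events intersect for small $\delta$.
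\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}
\begin{proof}
Let $t=t(\ud)$ and $\nu=1+t$. By \eqref{eq:t} and $1<\sigma<2$,
\begin{equation}\label{eq:nu}
2\geq\nu\geq\min\Big\{2,\frac{\sigma^2+1}2\Big\}>\sigma .
\end{equation}
For a uniform sign, $\lambda_b$ is even and $\lambda_b(z)=\frac12e^{bz-b^2/2}(1+e^{-2bz})$. Hence
\[
d=\frac{A^2}2-\ln2+\E\ln\big(1+e^{-2A(A+\xi)}\big)\geq\frac{A^2}2-\ln2+\bar\Phi(A)\ln2 .
\]
Put $b=A/\sigma$. Using evenness, the bound $(1+y)^\nu\leq1+3y$ for $y\in[0,1]$, and $\nu\leq2$, we get
\begin{align*}
e^{\psi(t)}&\leq2^{-t}e^{-\nu b^2/2}\,\E\Big[\big(e^{\nu b\xi}+3e^{(\nu-2)b\xi}\big)\mathbf 1\{\xi\geq0\}\Big]\\
&\leq2^{-t}e^{-\nu b^2/2}\Big(e^{\nu^2b^2/2}+\frac32\Big).
\end{align*}
Thus $\psi(t)\leq-t\ln2+t\nu b^2/2+\frac32e^{-\nu^2b^2/2}$, and
\[
td-\psi(t)\geq\frac{A^2}{2\sigma^2}\,t(\sigma^2-1-t)+\Big[t\,\bar\Phi(A)\ln2-\frac32e^{-(\nu/\sigma)^2A^2/2}\Big].
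\]
As $A\to\infty$, $\ln\bar\Phi(A)\sim-A^2/2$. By \eqref{eq:nu}, the bracket is therefore positive for some fixed large $A$. For this $A$ we have $F_{A,V}(\ud)>F(\ud)=1$. Continuity in $u$ supplies $u_1<\ud$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ach}}
\begin{proof}
\emph{Deterministic codes.} Let $v>\ud$ and choose $u\in(\ud,v)$. Apply Theorem~\ref{thm:ach} with $V\equiv1$, $A=1$ and $p=1$. Use the $J$ signatures of each key as its codewords, and decode $\varnothing$ as message $1$. This is a deterministic code with maximal error probability $o(1)$ and
\[
\ln J=\big(\sigma^2u(1-4\zeta)+o(1)\big)\ell .
\]
Letting $\zeta\downarrow0$ and then $u\uparrow v$ gives $\ln M^*\geq(1-o(1))\sigma^2\sqrt{n\delta}$. Taking $n=\lceil v^2\ell^2/\delta\rceil$ and letting $v\downarrow\ud$ gives the upper bound on $n_{\mathrm d}$.

\emph{Randomized codes.} Take any $A,V,u$ with $F_{A,V}(u)>1$, any $p\in(q,1-1/M]$ and any $v>pu$. Apply Theorem~\ref{thm:ach} with $n=\lceil v^2\ell^2/\delta\rceil$ and with $J$ a multiple of $M-1$. Divide the signatures of each key into equal bins labeled $2,\dots,M$.

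For message $1$, Alice is silent. For a message $w\geq2$, she sends a uniformly chosen signature from bin $w$ with probability $pM/(M-1)$, and is silent otherwise. Bob outputs the bin of the decoded signature, or $1$ if he decodes $\varnothing$.

Averaged over the message, Alice sends a uniform signature with probability $p$. Willie's divergence is thus $D_{\mathcal C}\leq\delta$. Bob is correct with probability at least $1/M+p-o(1)$, which eventually exceeds $1-\epsilon$. Letting $v\downarrow pu$ and $p\downarrow q$ gives
\[
\limsup_{\delta\to0}\frac{\delta\,n_{\mathrm r}(\delta,M)}{\ell^2}\leq q^2u^2 .
\]
For $\sigma\geq2$, take $V\equiv1$ and let $u\downarrow\ud$. For $1<\sigma<2$, take $A$ and $u=u_1$ from Lemma~\ref{lem:signs}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:willie}}
\begin{proof}
Let $s_0=\sigma^{-2}$ and $D=D_P$. Since $D$ is convex and nonnegative,
\[
D'(s_0-1/\ell)\leq\ell\big(D(s_0)-D(s_0-1/\ell)\big)\leq\delta\ell .
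\]
Since $D'\geq0$, the mean value theorem applied to $D'$ yields $s\in[s_0-2/\ell,\ s_0-1/\ell]$ with $D''(s)\leq\delta\ell^2$. Convexity also gives $D'(s)\leq\delta\ell\leq\delta\ell^2$.

Conditionally on the output $\sqrt s\bm X+\bm G$, the second moment of $T$ is
\[
\|\bm C_s+\hat{\bm X}_s\hat{\bm X}_s^{\mathsf T}\|_F^2\leq2\|\bm C_s\|_F^2+2\|\hat{\bm X}_s\|^4 .
\]
The conditional probability of $\{|T|\geq\tau\}$ is therefore at most
\[
\frac2{\tau^2}\big(\|\bm C_s\|_F^2+\|\hat{\bm X}_s\|^2\big).
\]
This follows from Markov's inequality if $\|\hat{\bm X}_s\|\leq1$, and otherwise the displayed quantity exceeds $1$. Taking expectations and using Lemma~\ref{lem:immse},
\[
R_s^P(|T|\geq\tau)\leq\frac4{\tau^2}\big(D''(s)+D'(s)\big)\leq\frac{8\delta\ell^2}{\tau^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
Put $b=\max\{\beta,1/2\}$ and $r=\beta/b\in(0,1]$. Let $\Gamma$ be the law of $(\bm G,\bm G')$, where
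\[
\bm G=r\bm G'+\sqrt{1-r^2}\,\bm G''
\]
and $\bm G',\bm G''\sim\gamma$ are independent. Both marginals of $\Gamma$ equal $\gamma$. Write $\bm y=\bm x+\bm x'$ and $\Sigma=\|\bm x\|^2+\|\bm x'\|^2$.

\emph{(1) Two measures.} Define measures $\mathbb B$ and $\mathbb W$ on quadruples $(\bm x,\bm x',\bm g,\bm g')$ by their densities with respect to $\Lambda\otimes\Lambda\otimes\Gamma$:
\begin{align*}
\mathbb B:\quad&\frac{e_1(\bm x,\bm g)\,e_1(\bm x',\bm g)}{L_1^\Lambda(\bm g)},\\
\mathbb W:\quad&\frac{e_\beta(\bm x,\bm g')\,e_\beta(\bm x',\bm g')}{L_\beta^P(\bm g')}\,
\exp\Big(\bm y\cdot(b\bm g-\beta\bm g')-\frac{b^2-\beta^2}2\|\bm y\|^2\Big).
\end{align*}
The vector $b\bm G-\beta\bm G'=\sqrt{b^2-\beta^2}\,\bm G''$ is independent of $\bm G'$, so the last exponential has conditional mean one given $\bm G'$. Hence $\mathbb W\{(\bm x,\bm x')\in\mathcal A\}$ is the left side of \eqref{eq:transfer}. The measure $\mathbb B$ is a probability measure, and $\mathbb B\{(\bm x,\bm x')\in\mathcal A\}=R_1^\Lambda(\mathcal A)$. Dividing the two densities gives
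\begin{equation}\label{eq:ratio}
\ln\frac{d\mathbb W}{d\mathbb B}=-(1-b)\,\bm y\cdot\bm g+\frac{1-\beta^2}2\Sigma-\frac{b^2-\beta^2}2\|\bm y\|^2+\ln\frac{L_1^\Lambda(\bm g)}{L_\beta^P(\bm g')}.
\end{equation}

\emph{(2) A typical event.} Let $\Delta=\sqrt{2E\ln(1/\eta)}$. Let $\mathcal G$ be the event on which
\[
\bm x\cdot\bm g\leq\|\bm x\|^2+\Delta,\qquad
\bm x'\cdot\bm g\leq\|\bm x'\|^2+\Delta,\qquad
\eta L_\beta^P(\bm g')\leq L_1^\Lambda(\bm g).
\]
Summing the density of $\mathbb B$ over $\bm x'$ shows that, under $\mathbb B$, the vector $\bm g-\bm x$ is standard Gaussian and independent of $\bm x$. The first condition thus fails with probability at most $e^{-\Delta^2/(2E)}=\eta$. By symmetry, so does the second.

Under $\mathbb B$, the pair $(\bm g,\bm g')$ has density $L_1^\Lambda(\bm g)$ with respect to $\Gamma$. Therefore
\[
\E_{\mathbb B}\bigg[\frac{L_\beta^P(\bm g')}{L_1^\Lambda(\bm g)}\bigg]=\int L_\beta^P\,d\gamma=1 .
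\]
By Markov's inequality, the third condition also fails with probability at most $\eta$. Hence $\mathbb B(\mathcal G)\geq1-3\eta$.

\emph{(3) The density ratio on $\mathcal G$.} On $\mathcal G$ we have $\bm y\cdot\bm g\leq\Sigma+2\Delta$. Also $\|\bm y\|^2\leq2\Sigma$ and $0<2(1-b)\leq1$. Substituting in \eqref{eq:ratio},
\[
\ln\frac{d\mathbb W}{d\mathbb B}\geq-\frac\Sigma2\big(1-2b+2b^2-\beta^2\big)-\Delta+\ln\eta\geq-c(\beta)E-\Delta+\ln\eta .
\]
The last step uses $1-2b+2b^2-\beta^2=c(\beta)$ and $\Sigma\leq2E$. The event $\mathcal G\cap\{(\bm x,\bm x')\in\mathcal A\}$ has $\mathbb B$-probability at least $R_1^\Lambda(\mathcal A)-3\eta$. Integrating $d\mathbb W/d\mathbb B$ over it proves \eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convr}}
\begin{proof}
Fix $\zeta\in(0,1-\kappa)$ and set
\[
E=\frac{(1-\kappa-\zeta)\,\ell}{c(1/\sigma)}.
\]
Let $\theta_{kw}=P_{kw}\{\|\bm x\|^2\leq E\}$, and let $\Lambda_{kw}$ be $P_{kw}$ conditioned on this ball. If $\theta_{kw}=0$, let $\Lambda_{kw}$ be the point mass at $\bm0$. We write $\operatorname{avg}$ for the average over the $MK$ pairs $(k,w)$.

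\emph{(1) The low-energy parts have small overlap at Bob.} Since $P\geq\operatorname{avg}[\theta_{kw}\Lambda_{kw}]$, dropping the cross terms gives
\[
P(\bm x)P(\bm x')\geq\frac1{MK}\operatorname{avg}\big[\theta_{kw}^2\Lambda_{kw}(\bm x)\Lambda_{kw}(\bm x')\big].
\]
Take $s$ from Lemma~\ref{lem:willie}, and put $\beta=\sqrt s$, $\eta=\ell^{-2}$ and $\mathcal A=\{|T|\geq1/\ell\}$. Multiply the last inequality by $H_\beta^P$ and sum over $\mathcal A$. By \eqref{eq:R} and Lemmas~\ref{lem:willie} and~\ref{lem:transfer},
\[
8\delta\ell^4\geq R_s^P(\mathcal A)\geq\frac{e^{-c(\beta)E-2\sqrt{E\ln\ell}}}{MK\ell^2}\,\operatorname{avg}\Big[\theta_{kw}^2\big(R_1^{\Lambda_{kw}}(\mathcal A)-3\ell^{-2}\big)\Big].
\]
As $\beta\to1/\sigma$, we have $c(\beta)E=(1-\kappa-\zeta+o(1))\ell$. Moreover, $\sqrt{E\ln\ell}=o(\ell)$, $M$ is fixed, and $K\leq\delta^{-\kappa}$. Hence, for small $\delta$,
\begin{equation}\label{eq:bob}
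\operatorname{avg}\big[\theta_{kw}^2R_1^{\Lambda_{kw}}(\mathcal A)\big]\leq3\ell^{-2}+\delta^{\zeta-o(1)}\leq4\ell^{-2}.
\end{equation}

\emph{(2) The low-energy parts look like noise to Bob.} Put $D_{kw}=D_{\Lambda_{kw}}(1)$. Under $R_1^{\Lambda_{kw}}$ we have $|T|\leq E$. Lemma~\ref{lem:immse} therefore gives
\[
D_{kw}\leq D_{\Lambda_{kw}}'(1)\leq\frac12\Big(\frac1\ell+E\,R_1^{\Lambda_{kw}}(\mathcal A)\Big).
\]
By \eqref{eq:bob} and $E=O(\ell)$, it follows that $\operatorname{avg}[\theta_{kw}^2D_{kw}]=O(1/\ell)$.

\emph{(3) High energy must be used often.} By Pinsker's inequality, an input drawn from $\Lambda_{kw}$ produces an output in $\mathcal D_{kw}$ with probability at most $\gamma(\mathcal D_{kw})+\sqrt{D_{kw}/2}$. The decoding sets of each key form a partition, so $\operatorname{avg}\gamma(\mathcal D_{kw})=1/M$. Using the Cauchy--Schwarz inequality,
\begin{align*}
1-\epsilon&\leq\operatorname{avg}\Big[1-\theta_{kw}+\gamma(\mathcal D_{kw})+\theta_{kw}\sqrt{D_{kw}/2}\Big]\\
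&\leq P\{\|\bm x\|^2>E\}+\frac1M+O(\ell^{-1/2}).
\end{align*}
Thus $P\{\|\bm x\|^2>E\}\geq q-o(1)$, and Lemma~\ref{lem:power} yields
\[
(q-o(1))E\leq\E\|\bm X\|^2\leq\sigma^2(2\sqrt{n\delta}+4\delta).
\]
Divide by $2\sigma^2\ell$, let $\delta\to0$ and then $\zeta\downarrow0$, and use \eqref{eq:u0c}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convd}}
\begin{proof}
Let $a=\Phi^{-1}(1-\epsilon)>0$ and $N=MK$.

\emph{(1) Reliability requires energy.} We use the half-space argument of \cite{PPV}. By the Neyman--Pearson lemma, a set of probability at least $1-\epsilon$ under $\mathcal N(\bm x,\bm I_n)$ has $\gamma$-measure at least $\bar\Phi(\|\bm x\|-a)$. Hence, for every key $k$,
\[
\sum_{w=1}^M\bar\Phi(\|\bm x_{kw}\|-a)\leq1 .
\]
At most one codeword of each key can therefore have norm below $a$. As $M\geq2$,
\begin{equation}\label{eq:half}
P\{\|\bm x\|\geq a\}\geq1/2 .
\end{equation}
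Also, at most $1/\bar\Phi(z)$ codewords of each key have norm below $z$. If $M\to\infty$, then for every fixed $\zeta\in(0,1)$,
\begin{equation}\label{eq:most}
P\{\|\bm x\|^2\geq2(1-\zeta)\ln M\}\geq1-M^{-\zeta+o(1)}=1-o(1).
\end{equation}

\emph{(2) Covertness prevents a codeword from standing out.} Take $s$ from Lemma~\ref{lem:willie}. Put $\beta=\sqrt s$, $L=L_\beta^P$ and $\tau=\min\{1,a^2\}$, and define
\[
\pi(\bm x)=\int e_\beta(\bm x,\bm g)\min\Big\{1,\frac{e_\beta(\bm x,\bm g)}N\Big\}\gamma(d\bm g).
\]
Every codeword $\bm x$ has $P(\bm x)\geq1/N$, so
\[
\min\Big\{1,\frac{e_\beta(\bm x,\bm g)}N\Big\}\leq\mathbf 1\{L(\bm g)>2\}+\frac{2P(\bm x)e_\beta(\bm x,\bm g)}{L(\bm g)}.
\]
The function $y\ln y-y+1$ is nonnegative, and it is at least $y/6$ for $y\geq2$. Thus $\int_{\{L>2\}}L\,d\gamma\leq6D_P(s)\leq6\delta$. A pair $(\bm x,\bm x)$ with $\|\bm x\|\geq a$ has overlap at least $\tau$. Hence \eqref{eq:R} and Lemma~\ref{lem:willie} give
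\begin{equation}\label{eq:pi}
\sum_{\|\bm x\|\geq a}P(\bm x)\pi(\bm x)\leq6\delta+2\sum_{\|\bm x\|\geq a}R_s^P(\bm x,\bm x)\leq6\delta+\frac{16\delta\ell^2}{\tau^2}=\delta^{1-o(1)}.
\end{equation}
With $\omega=s\|\bm x\|^2$, we have $\pi(\bm x)=\E\min\{1,e^{\omega/2+\sqrt\omega\,\xi}/N\}$. Let $0\leq\omega_0\leq\omega$ and $t\geq0$. Restricting the expectation to $\{\xi\geq t\sqrt{\omega_0}\}$ gives
\begin{equation}\label{eq:pilow}
\pi(\bm x)\geq\bar\Phi(t\sqrt{\omega_0})\,\min\big\{1,\ e^{(1/2+t)\omega_0}/N\big\}.
\end{equation}

\emph{(3) The upper bound on $\ln M$.} Use \eqref{eq:pilow} with $\omega_0=0$ together with \eqref{eq:half} and \eqref{eq:pi}. This gives $1/(4N)\leq\delta^{1-o(1)}$, and hence
\begin{equation}\label{eq:Mlarge}
\ln M\geq(1-\kappa-o(1))\,\ell\longrightarrow\infty .
\end{equation}
So \eqref{eq:most} applies, and Lemma~\ref{lem:power} yields
\[
(1-o(1))\,2(1-\zeta)\ln M\leq\sigma^2(2\sqrt{n\delta}+4\delta).
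\]
Since $\zeta$ is arbitrary, $\ln M\leq(1+o(1))\sigma^2\sqrt{n\delta}$.

\emph{(4) The lower bound on $\ln M$.} Suppose that $\ln M/(\sigma^2\ell)\to u<\ud$ along a subsequence. By \eqref{eq:Mlarge}, $u>0$. Take $t=t(u)$ and
\[
\omega_0=2(1-\zeta)s\ln M=\big(2(1-\zeta)u+o(1)\big)\ell .
\]
The codewords counted in \eqref{eq:most} satisfy $s\|\bm x\|^2\geq\omega_0$, and eventually $\|\bm x\|\geq a$. Insert \eqref{eq:pilow} for these codewords into \eqref{eq:pi} and take logarithms. Since $\ln N\leq(\kappa+\sigma^2u+o(1))\ell$, dividing by $\ell$ and passing to the limit gives
\[
1\leq(1-\zeta)ut^2+\big[\kappa+\sigma^2u-(1+2t)(1-\zeta)u\big]^+ .
\]
Letting $\zeta\downarrow0$, we obtain $1\leq ut^2+[B]^+$, where $B=\kappa+u(\sigma^2-1-2t)$. By \eqref{eq:t}, either $B=0$, or $t=1$ and $B\geq0$. In both cases $[B]^+=tB$. Therefore
\[
1\leq ut^2+tB=\kappa t+ut(\sigma^2-1-t)=F(u).
\]
This contradicts $u<\ud$ and completes the proof.
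\end{proof}

\end{document}
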